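# Understanding the Limits of Adversarial Collaborative Filtering: The Optimal Error under Targeted Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial Collaborative Filtering (ACF) trains a recommender against small perturbations of its embeddings, on the premise that a small share of fake ratings displaces embeddings only slightly. Existing theory supports this defense in a system with one item. We show that with many items the premise fails, and that no training method can restore it.

Consider a Gaussian recommender system with $n$ users, $n$ items and embedding dimension $d$, in which fake users add at most a fraction $\beta$ to the ratings of each item. When rating counts are powers of $n$, we determine the minimax error on a targeted item up to a constant factor:

$$\min\{1,\beta\Lambda^h\},\qquad \Lambda=\sqrt{\frac{d}{\log d}\Big(1+\frac{d}{\log n}\Big)}.$$

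Here $2h+1$ is the largest odd radius at which the target's neighborhood contains a vanishing share of the users. On sparse data, fake users who rate neither the target nor any item near it reduce every algorithm to guessing on that item, although the optimal clean error tends to zero. Standard collaborative filtering attains the minimax rate up to $d^3$ and logarithmic factors. Changing the data removes the obstruction: a common questionnaire, of length independent of $n$, restores error $O(\beta)$.

## 1 Introduction

Collaborative Filtering (CF) infers a user's preferences from the ratings of other users. Anyone who can register accounts can therefore influence its output [3]. Such poisoning is usually aimed at particular items, so good average accuracy is not an adequate guarantee.

Defenses either remove suspicious accounts or change how the model is trained. Adversarial Collaborative Filtering (ACF) [2] takes the second route. It models the effect of poisoning as a bounded perturbation of the embeddings and trains against the worst such perturbation. Zhang et al. [1] analyzed ACF in a Gaussian system with a single item. They showed that an adversarial epoch gives lower error than a standard epoch, on both clean and poisoned data, and proposed personalizing the perturbation magnitude according to the embedding norm.

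This suggests that robustness in recommendation may come at no cost, whereas in classification it can require much more data [4]. A single-item system, however, lacks the feature that makes filtering collaborative. An item is located through its raters, those raters through their other items, and so on. An attacker can intervene anywhere along this chain. We therefore ask:

i. *Can ACF, or any other defense, protect an item whose own ratings are almost all genuine?*

ii. *What is the smallest achievable error, and what must change to reduce it?*

We answer both questions in the multi-item Gaussian system. The main idea is a rotation that travels through the interaction graph. Moving an embedding by $\delta$ can be concealed by moving its neighbors by about $\delta/\sqrt d$. This preserves their ratings and the distribution of the embeddings. After several hops the displacement is so small that a few fake users can account for it. Our contributions are as follows.

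- **Accuracy does not bring robustness.** For fixed $d$ and $\beta$, $\log^2 n$ ratings per user suffice for vanishing clean error. Beating a coin flip on an attacked item requires polynomially many, even if that item receives no fake rating.
- **The optimal error.** We prove matching upper and lower bounds of order $\min\{1,\beta\Lambda^h\}$. The exponent depends on the target's popularity and on the sparsity of the data.
- **A remedy.** A constant number of ratings placed on the same items for all users achieves what polynomially many randomly placed ratings cannot.

## 2 Preliminary

**Collaborative Filtering** learns embeddings $u_a\in\mathbb R^d$ for users and $v_i\in\mathbb R^d$ for items. It predicts $\operatorname{sgn}\langle u_a,v_i\rangle$, where $\operatorname{sgn}z=1$ for $z>0$ and $-1$ otherwise. As in [1], the standard loss is

$$\mathcal L(\Theta)=-\sum_{(a,i)\text{ observed}}r_{ai}\langle u_a,v_i\rangle. \tag{1}$$

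**Adversarial Collaborative Filtering** minimizes $\mathcal L(\Theta)+\lambda\max_\Delta\mathcal L(\Theta+\Delta)$, where the perturbation $\Delta$ has a prescribed, possibly personalized, magnitude. Our lower bounds hold for all algorithms, and hence for every choice of loss and magnitudes. Earlier work is discussed in Appendix A.

## 3 Theoretical Understanding of Targeted Poisoning

Sign ratings do not depend on norms, so we normalize the Gaussian embeddings.

**Definition 1 (Multi-item Gaussian Recommender System).** There are $n$ genuine users, $n$ ordinary items and a target item $\star$. Their embeddings are independent and uniform on the unit sphere of $\mathbb R^d$, with $d\ge3$. The preferences are $r_{ai}=\operatorname{sgn}\langle u_a,v_i\rangle$. Each is observed independently with probability $D_i/n$, where $D_i=D$ for ordinary items and $D_i=D_\star$ for the target. The observed pairs form the *interaction graph*. A user's observed ratings form their *profile*.

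**Definition 2 ($\beta$-Attack).** The attacker sees the embeddings and the graph. It adds at most $\beta n$ fake profiles, which together contain at most $\beta D_i$ ratings of each item $i$. The algorithm receives all profiles in random order.

**Definition 3 (Target Error).** An algorithm predicts a preference for the target for every profile. Its *error* is the expected fraction of genuine users whose prediction is wrong. We write $\mathcal E^*$ for the infimum over algorithms of the supremum of this error over $\beta$-attacks.

Some per-item cap is necessary, since otherwise the attacker can copy the target's raters and reverse their verdicts. Under the cap one might expect $\mathcal E^*=O(\beta)$. That would be the answer if user embeddings were known, because the task would be to learn a half-space with malicious errors [5].

### 3.1 Can a Defense Be Both Accurate and Robust?

**Theorem 1.** *Fix $d\ge3$, $\beta\in(0,1)$ and an integer $k\ge1$. There are $c,C>0$ such that the following hold when $\log^2n\le D=D_\star\le n^c$ and $n\to\infty$.*

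*(a) Some algorithm has error $o(1)$ on clean data. Under every $\beta$-attack, its error averaged over all items is at most $\beta+o(1)$.*

*(b) There is a $\beta$-attack under which every algorithm has error at least $1/2-o(1)$. It uses at most $D^C$ fake users, who rate only items at graph distance at least $2k$ from the target.*

*(c) There is an attack that overwrites ratings of existing accounts, under the same restrictions, for which every algorithm's clean and poisoned errors sum to at least $1-o(1)$.*

The proof is in Appendix B.1. Parts (a) and (b) show that average accuracy can conceal the complete loss of an item. Part (c) is a direct trade-off: the more accurate an algorithm is on clean data, the more reliably its predictions can be reversed.

### 3.2 How Large Is the Unavoidable Error?

**Assumption 1.** Fix $\alpha,\gamma\in(0,1)$ such that $(1-\gamma)/(2\alpha)$ is not an integer. Let

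$$D=n^\alpha,\qquad D_\star=n^\gamma,\qquad 3\le d\le n^{c_0},\qquad n^{-c_0}\le\beta\le 1/10,$$

where $c_0=c_0(\alpha,\gamma)>0$ is specified in Appendix B.2, and let $n$ be sufficiently large. Set

$$h=\Big\lfloor\frac{1-\gamma}{2\alpha}\Big\rfloor,\qquad \Lambda=\sqrt{\frac d{\log d}\Big(1+\frac d{\log n}\Big)}.$$

Under this assumption, constants $c,C>0$ depend only on $\alpha$ and $\gamma$. About $D_\star D^{2j}$ users lie within distance $2j+1$ of the target, and $h$ is the largest $j$ for which this number is $o(n)$.

**Theorem 2.** *Under Assumption 1,*

$$c\min\{1,\beta\Lambda^h\}\le\mathcal E^*\le C\min\{1,\beta\Lambda^h\}.$$

*If $\beta\Lambda^h\ge C$, then $\mathcal E^*\ge1/2-o(1)$.*

The lower bounds are proved in Appendix B.2, and the upper bound is Theorem 4 below. For a target of ordinary popularity ($\gamma=\alpha$), the error rises in steps:

| Ratings per user | Order of the optimal error, capped at 1 |
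|---|---|
| $n^{1/3}\ll D\ll n$ | $\beta$ |
| $n^{1/5}\ll D\ll n^{1/3}$ | $\beta\Lambda$ |
| $n^{1/7}\ll D\ll n^{1/5}$ | $\beta\Lambda^2$ |

Less popular targets have larger $h$. They are therefore more vulnerable even at the same *fraction* of fake ratings.

We next compare the optimum with *standard CF*, by which we mean spectral initialization followed by alternating minimization, as in [20]:

1. Delete profiles with more than $2D$ ordinary ratings. Form the matrix of ordinary ratings, with zeros in unobserved positions.
2. Initialize the item embeddings as the normalized rows of its top $d$ right singular vectors.
3. For $h+2$ rounds, minimize (1) over unit user vectors, using ordinary items only, and then over unit item vectors.

**Theorem 3.** *Under Assumption 1, standard CF has error at most $C\beta d^{h+3}$ under every $\beta$-attack.*

The proof is in Appendix B.2. Since $\Lambda\ge d/\log n$, no defense improves on the worst-case error of standard CF by more than a factor $Cd^3\log^hn$. In particular, for large $d$, adversarial training cannot remove the growth $d^h$.

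## 4 Methodology

**An optimal defense.** Let $\sigma$ be the uniform measure on the sphere. Call a finite family $(y_b)$ of unit vectors *uniform at scale $m$* if

$$\big|\#\{b:y_b\in K\}/m-\sigma(K)\big|\le\xi$$

for every Boolean combination $K$ of two affine half-spaces. The tolerance $\xi$ is a small negative power of $n$, fixed in (2).

The *consistent estimator* finds a set $T$ of $n$ profiles and unit vectors $u'_a$ ($a\in T$) and $v'_i$, with every $\langle u'_a,v'_i\rangle\ne0$, such that:

1. The signs of these inner products reproduce every rating in $T$.
2. The profiles outside $T$ contain at most $\beta D_i$ ratings of each item $i$.
3. For each $a\in T$, the vectors $v'_i$ of the ordinary items rated by $a$ are uniform at scale $D$.

It predicts $\operatorname{sgn}\langle u'_a,v'_\star\rangle$ for $a\in T$. For other profiles, or if there is no solution, it predicts $+1$.

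**Theorem 4.** *Under Assumption 1, the consistent estimator has error at most $C\beta\Lambda^h$ under every $\beta$-attack. With probability $1-O(1/n)$, every solution satisfies, after one common orthogonal transformation,*

$$\|v'_\star-v_\star\|\le C\beta\Lambda^h,$$

*and $\|u'_a-u_a\|\le\beta/d$ for all but $2\beta n$ genuine users.*

The proof is in Appendix B.3.

**Personalized magnitudes.** These results identify how large a perturbation must be to account for poisoning. A ball of radius $C\beta\Lambda^h$ around the fitted target embedding contains the true one. Conversely, our attack produces two explanations of the same data that agree on almost all users and place the target $c\min\{1,\beta\Lambda^h\}$ apart. These radii are relative to the embedding norm, in line with the scaling proposed in [1]. The factor $\Lambda^h$ comes from the interaction graph and cannot be read from the true norm.

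**A common questionnaire.** Amplification disappears if all users can be compared on the same items. This design follows the anchor rows and columns of Shah et al. [7].

**Theorem 5.** *Suppose that every genuine user additionally rates the same $m$ ordinary items, on which the per-item cap is waived. There is an absolute constant $C$ such that, for $d\ge3$, $\beta\le1/10$ and $m,D_\star\ge(d/\beta)^C$, some algorithm has error at most $C\beta$ under every $\beta$-attack. This holds for every $D$.*

The proof is in Appendix B.3.

## 5 Conclusion

We determined the optimal error under targeted poisoning in a multi-item Gaussian recommender system. The paths that carry collaborative information also amplify the influence of fake users, by a factor $\Lambda$ for every two hops. No training method avoids this amplification, but a short common questionnaire does.

**Limitations.** The attacker is white-box, and we report no experiments. The upper bounds use noiseless genuine ratings. We give no polynomial-time implementation of the estimators in Theorems 4 and 5, so our efficient guarantee is Theorem 3. Ordinary items are equally popular in our model, whereas very popular items in real catalogs may act as a partial questionnaire.

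**Broader Impacts.** Auditing only the accounts that rate an item cannot certify its recommendations. Our attack needs the true embeddings, and its main use is to show which guarantees a platform can offer.

## Appendix A: Related Work

### A.1 Robust Collaborative Filtering

The analysis of [1] compares two training rules in a single-item system. Our results do not contradict it, since the paths we exploit do not exist there. Robust matrix completion gives exact recovery from exact real-valued entries, with corrupted columns [8] or with caps on the corruptions in each row and column [11]. With noise, it gives mean-square bounds [9, 10]. These results do not determine the error on one item from sign ratings.

Yan and Van Roy [12] bound the average distortion of linear CF algorithms. PORE [13] certifies recommendations against a total number of fake users, and Hanneke et al. [14] characterize targeted poisoning in PAC learning under a total budget. A total budget can be spent directly on the target. Our question is what remains possible when that is forbidden.

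### A.2 Indirect Attacks

Attacks through a node's neighbors, and cascading effects of changed interactions, have been demonstrated for particular learning methods [15, 16].

The closest earlier argument to ours is that of Hopkins and Li [6]. They couple two binary broadcast processes on a tree so that the *fraction* of differing spins decays with depth. They also show that, with a strong enough signal, well-spread corruptions can be tolerated. In our coupling the *size* of the displacement decays, which makes well-spread corruptions sufficient. The last step of our attack, padding two worlds until their data coincide, goes back to [5].

## Appendix B: Proofs

We use the following elementary facts throughout.

**Fact 1.** *Let $y\sim\sigma$ and let $\Pi$ be the projection onto a plane. The direction of $\Pi y$ is uniform and independent of $\|\Pi y\|$. For $p\in[0,1]$,*

$$\mathbb P(\|\Pi y\|>q(p))=p,\qquad q(p):=\sqrt{1-p^{2/(d-2)}}\asymp\min\Big\{1,\sqrt{\tfrac{\log(1/p)}d}\Big\}.$$

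*For unit vectors $x,x'$, the signs of $\langle x,y\rangle$ and $\langle x',y\rangle$ differ with probability $\angle(x,x')/\pi\le\|x-x'\|/2$. Moreover, $\mathbb P(|\langle x,y\rangle|\le\epsilon)\le\sqrt d\,\epsilon$.*

These follow from rotation invariance, the $\mathrm{Beta}(1,\frac{d-2}2)$ law of $\|\Pi y\|^2$, and the bound $\sqrt{d/(2\pi)}$ on the density of one coordinate.

### B.1 Proofs for Section 3.1

**Proposition 1.** *Let $H\ge0$ be an integer, $\theta\in(0,\pi]$, $p_0,\dots,p_{H-1}\in[0,1]$ and $p_H=1$. Put*

$$\delta_0=2\sin(\theta/2),\qquad \delta_{j+1}=q(p_j)\,q(n^{-3})\,\delta_j,\qquad L=4D_\star(2D)^{2H}.$$

*Suppose that $D,D_\star\in[100\beta^{-1}\log n,\ n/4]$, that $L\le\beta n/64$, and that $p_j\delta_j\le\beta/4$ for all $j\le H$. Then there is a $\beta$-attack with at most $L$ fake users under which every algorithm has error at least*

$$\Big(1-\frac Ln\Big)\frac\theta{2\pi}-O(n^{-2}).$$

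**Proof.** *Step 1: a second set of embeddings.* Write $X=(x_b)$ for all user and item embeddings. Fix a breadth-first tree rooted at $\star$, chosen from the graph alone. Draw a uniform unit vector $w\perp v_\star$ and set

$$x'_\star=\cos\theta\,v_\star+\sin\theta\,w.$$

Once $x'_a$ is defined, let $O_a$ be the rotation that takes $x_a$ to $x'_a$ in the plane they span and fixes its orthogonal complement. Let $\Pi_a$ project onto that plane. At the root, use the plane of $v_\star$ and $w$. If $x'_a=x_a$, take $O_a=I$ and any plane. Then

$$\|O_ay-y\|=\|\Pi_ay\|\,\|x'_a-x_a\|\qquad\text{for all }y.$$

For a node $b$ with parent $a$, set $x'_b=O_ax_b$ in two cases:

- $b$ is an item of depth at most $2H$;
- $b$ is a user of depth $2j+1$ with $j<H$, and $\|\Pi_ax_b\|\le q(p_j)$.

For all other non-root nodes, set $x'_b=x_b$. Since $d\ge3$, almost surely no non-root node is sent to its antipode, so the rotations are well defined. Whenever $x'_b=O_ax_b$, we have $\langle x'_a,x'_b\rangle=\langle x_a,x_b\rangle$.

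Reveal the nodes in order of depth. Given the graph, $w$ and the earlier embeddings, $x_b$ is uniform. The map $x_b\mapsto x'_b$ preserves $\sigma$, because $O_a$ preserves $\|\Pi_ay\|$. The vector $x'_\star$ is also uniform. Hence $X'$ has the same law as $X$, jointly with the graph.

By Fact 1, with probability at least $1-n^{-2}$, every rotated item has $\|\Pi_ax_b\|\le q(n^{-3})$. On this event, items of depth $2j$ move by at most $\delta_j$. With probability $1-O(n^{-2})$, every user has degree at most $2D$ and every item $i$ has degree at most $2D_i$. The set $\Gamma$ of users within distance $2H+1$ of $\star$ then has size at most $L$.

*Step 2: where profiles differ.* Let $B\subseteq\Gamma$ be the set of users whose profiles differ under $X$ and $X'$. Put $\ell_\star=2H$, and $\ell_i=2H-2$ for ordinary items. Call a rater $a$ of $i$ *tangled at $i$* if either of the following holds:

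- $i\ne\star$, and $a$ is within distance $2H+1$ of $\star$ after $i$ is deleted;
- $a$ is within distance $\ell_i$ of another rater of $i$ after $i$ and $\star$ are deleted.

We claim that if $a\in B$ rates $i$ and is not tangled at $i$, then $a$ is a child of $i$ and its rating of $i$ changes.

Let $i'$ be an item on which the rating of $a$ changes. One of $a$ and $i'$ has moved, so $i'$ has depth at most $2H$. It is not a child of $a$, since that inner product would be preserved. The tree path to $i'$, followed by $a$, is therefore a simple path of length at most $2H+1$.

If this path avoids $i$, then $a$ is tangled in the first way. If it passes through $i\ne i'$, its part after $i$ shows that $a$ is tangled in the second way. So $i'=i$. Finally, if $a$ were not a child of $i$, the tree path to $a$ would avoid $i$, and $a$ would again be tangled. This proves the claim.

*Step 3: the budget.* Fix an item $i$. Condition on its degree and on the graph with $i$ deleted, assuming the degree bounds for both. Reveal the raters of $i$ in random order, as a uniform sample without replacement.

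The ball around $\star$ in the first tangling condition contains at most $L$ users. So does the union of the radius-$\ell_i$ balls around earlier raters. The next rater falls in these sets with conditional probability at most $2L/(n/2)\le\beta/16$. By Chernoff's bound, this happens at most $\beta D_i/4$ times, except with probability $e^{-\beta D_i/24}\le n^{-4}$. The same holds in the reverse order. Every tangled rater is counted in one of the two orders, so there are at most $\beta D_i/2$ of them.

Now suppose that $i$ has depth $2j\le2H$ and moves by at most $\delta_j$. Condition on the graph, $w$ and the embeddings of depth at most $2j$. A child changes its rating of $i$ only if it is not rotated and its inner products with $x_i$ and $x'_i$ have different signs. By Fact 1, this has probability at most $p_j\delta_j/2\le\beta/8$, independently over the children. Thus at most $\beta D_i/2$ children change their rating, except with probability $n^{-4}$.

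Together with Step 2, this shows that with probability $1-O(n^{-2})$ we have $|B|\le L$, and each item $i$ has at most $\beta D_i$ raters in $B$.

*Step 4: the attack.* The attacker tosses a fair coin to decide whether the true embeddings play the role of $X$ or $X'$. It samples the other set from its conditional law and adds the profiles that $B$ has in that other world. If the bounds of Step 3 fail, it adds nothing.

When the attack proceeds, both worlds yield the same list: one profile for each user outside $B$, and both versions for each user in $B$. Use the same ordering and algorithmic randomness in both worlds. A user outside $\Gamma$ then receives the same prediction in both.

Given the graph, that user's embedding is unchanged and independent of $(x_\star,x'_\star)$. Its two preferences for the target therefore differ with probability $\theta/\pi$. The expected errors in the two worlds sum to at least $(1-L/n)\theta/\pi-O(n^{-2})$. Averaging over the coin completes the proof. ∎

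The next proposition is the counting argument of [17], made uniform over subsets of users.

**Proposition 2.** *Consider $n$ or $n+1$ items, each observed at rate $D/n$, and let $d\le n/3$. With probability at least $1-e^{-n}$, the following holds for every set $W$ of genuine users. Any embeddings with nonzero user–item inner products that reproduce the observed ratings of $W$ mispredict at most $Cn^2d\log n/D$ preferences of $W$.*

**Proof.** Warren's theorem [18] states that $M\ge\ell$ quadratic polynomials in $\ell$ variables have at most $(8eM/\ell)^\ell$ strict sign patterns. So there are at most $e^{C'nd\log n}$ pairs consisting of a set $W$ and a predicted sign matrix on its rows. Given the true embeddings, a pair with $t$ mistakes fits the observations with probability at most $e^{-tD/n}$. A union bound finishes the proof. ∎

**Proof of Theorem 1.** For (a), relabel the items at random, and fit embeddings exactly to some $n$ of the profiles. This is possible because the genuine profiles can be fitted. At least $(1-\beta)n$ of the chosen profiles are genuine, so Proposition 2 bounds the average error by $\beta+o(1)$. On clean data the bound is $o(1)$, and by symmetry every item has the same expected error.

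For (b), apply Proposition 1 with $\theta=\pi$, with $p_j=0$ for $j<k$, and with $p_j=\beta/8$ for $k\le j<H$. Since $q(\beta/8)<1$, we can choose a constant $H$ with

$$2\,q(\beta/8)^{H-k}\le\beta/4.$$

Take $c=1/(8H+8)$. The hypotheses of the proposition hold, with $L\le D^C$ and $L=o(n)$.

The ball of radius $2H+1$ around $\star$ is a tree with probability $1-O(D^{4H+2}/n)=1-o(1)$. Let the attacker abstain when it is not. On a tree, only a user's rating of its parent can change, and this cannot happen at depth $2j+1$ when $p_j=0$. Users in $B$ thus have depth at least $2k+1$, and the items they rate have depth at least $2k$.

For (c), let the truth be $X$ and overwrite the profiles of $B$ by their versions under $X'$. Except with probability $o(1)$, the algorithm now sees exactly the clean data of $X'$. Since $x'_\star=-x_\star$, each prediction for a user outside $\Gamma$ is wrong in exactly one of the two worlds. ∎

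### B.2 Proofs for Section 3.2

Fix

$$\omega=\min\{\alpha,\ \gamma,\ 1-\gamma-2h\alpha,\ \gamma+(2h+2)\alpha-1\}>0,\qquad \xi=n^{-\frac{\omega}{20(h+1)}},\qquad c_0=\frac{\omega}{2000(h+1)}. \tag{2}$$

In particular, $d$ and $1/\beta$ are at most $\xi^{-1/100}$.

**Proof of the lower bounds in Theorem 2.** Apply Proposition 1 with $H=h$ and $p_j=d^{-h}$ for $j<h$. Here $L=O(n^{1-\omega})=o(\beta n)$. By Fact 1,

$$q(d^{-h})\,q(n^{-3})\le C_1/\Lambda$$

for some $C_1\ge1$. Choose $\theta$ so that

$$\delta_0=\min\Big\{2,\ \frac\beta4\Big(\frac\Lambda{C_1}\Big)^h\Big\}.$$

Then $\delta_h\le\beta/4$. Since $\Lambda\le d$, we also have $p_j\delta_j\le d^{-h}\delta_0\le\beta/4$ for $j<h$. The first lower bound follows from $\theta\ge\delta_0$. If $\beta\Lambda^h\ge8C_1^h$, then $\theta=\pi$, which gives the second. ∎

For the upper bounds, let $A$ be the $0/1$ observation matrix of genuine users and ordinary items.

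**Fact 2.** *With probability $1-O(1/n)$, the following hold.*

*(a) The genuine users are uniform at scale $n$. The genuine raters of each item $i$ are uniform at scale $D_i$. The ordinary items rated by each genuine user are uniform at scale $D$.*

*(b) $\|A-\mathbb EA\|\le C\sqrt{D\log n}$.*

**Proof.** The test sets have VC dimension $O(d)$. The VC inequality, with Chernoff's bound for the sample size, bounds the discrepancy at scale $m$ by $C\sqrt{(d+\log n)/m}$ with probability $1-n^{-3}$. This is below $\xi$ because $m\ge n^\omega$. Part (b) is the matrix Bernstein inequality [21]. ∎

**Proof of Theorem 3.** We may assume $\beta d\le1/25$, since otherwise the bound is trivial. Let $\mu=\mathbb E|y_1|$ for $y\sim\sigma$. Then

$$\mathbb E[\operatorname{sgn}\langle x,y\rangle\,y]=\mu x,\qquad d\mu^2\ge2/\pi.$$

Let $U,V$ have the true user and ordinary-item embeddings as rows. Let $S$ be their full sign matrix, $Y$ its observed part, and $F$ the matrix of retained fake ratings on ordinary items.

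By vector and matrix Bernstein inequalities, with probability $1-O(1/n)$ the following hold along with Fact 2:

- At every genuine node $x$, the sum $\sum_b r_bx_b$ over the genuine neighbors used in its update, divided by its scale $D$ or $D_\star$, is within $\xi$ of $\mu x$.
- $\|Y/D-S/n\|\le\xi$ and $\|\frac dnV^\top V-I\|\le\xi$.

*Step 1: a spectral gap.* By the Funk–Hecke theorem, the operator with kernel $\operatorname{sgn}\langle x,y\rangle$ acts as a scalar on the spherical harmonics of each degree. The scalar is $0$ in even degrees. It is $\mu$ in degree one, which has dimension $d$. Every higher odd degree has dimension at least $d(d-1)(d+4)/6\ge7d/3$.

The Hilbert–Schmidt norm is $1$, so every remaining eigenvalue has square at most

$$\frac3{7d}(1-d\mu^2)\le\frac37\Big(\frac\pi2-1\Big)\mu^2<\frac{\mu^2}4.$$

Sampling the users, and then the items, changes each squared singular value by $O(\sqrt{\log n/n})$ with probability $1-O(1/n)$. This follows from Hoeffding's inequality in Hilbert–Schmidt norm, as in [22]. Hence the $(d+1)$-st singular value of $Y/D$ is at most $0.6\mu$.

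*Step 2: initialization.* Row and column sums give $\|Y\|\le2D$ and $\|F\|^2\le2\beta D^2$. So $M=(Y^\top Y+F^\top F)/D^2$ has $\lambda_{d+1}(M)\le0.36\mu^2+2\beta\le\mu^2/2$.

The rows of $YV/D-\mu U$ and $Y^\top U/D-\mu V$ have norm at most $\xi$. Thus

$$\|MV-\mu^2V\|_F\le(3\xi+2\beta)\sqrt n.$$

Let $\hat V$ contain the top $d$ eigenvectors of $M$, and put $E=(I-\hat V\hat V^\top)V$. The gap gives $\|E\|_F\le Cd\beta\sqrt n$.

Write $Z=\sqrt{d/n}\,\hat V^\top V=O|Z|$ in polar form. With $\|\cdot\|_*$ the nuclear norm,

$$\||Z|-I\|_F^2\le\|Z^\top Z-I\|_*\le d\xi+\frac dn\|E\|_F^2.$$

It follows that $\|\sqrt{n/d}\,\hat VO-V\|_F\le Cd\beta\sqrt n$. Normalizing the rows at most doubles their errors. The algorithm is equivariant under orthogonal transformations, so we may take $O=I$.

*Step 3: alternating minimization.* Each update normalizes a signed sum of neighboring embeddings. For a unit vector $x$, we have $\|z/\|z\|-x\|\le2\|z-\mu x\|/\mu$. Let $e_t$ be the vector of errors of the genuine users or ordinary items updated at half-round $t$. Coordinatewise,

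$$e_{t+1}\le C\sqrt d\,(\bar Ae_t+2\beta\mathbf 1),$$

where $\bar A$ is $A/D$ or its transpose.

Let $J=\mathbf 1\mathbf 1^\top/n$. Then $\bar A\mathbf 1\le2\cdot\mathbf 1$, $\|Jf\|_\infty\le\|f\|/\sqrt n$, and $\|\bar A-J\|\le\rho:=C\sqrt{\log n/D}$. Splitting $\bar Af=Jf+(\bar A-J)f$, induction gives

$$e_t\le\tau_t\mathbf 1+f_t,\qquad \|f_t\|\le\tau_t\sqrt n\,\rho^t,\qquad \tau_t=C^{t+1}\beta d^{1+t/2}.$$

The last user update has $t=2h+3$. By (2), $\sqrt n\rho^t\le\sqrt{D_\star}$. By Cauchy–Schwarz, the errors of the target's genuine raters sum to at most $4\tau_tD_\star$. So the target's error is at most $C\sqrt d\,\tau_t$.

At most $D_\star\le\beta n$ users have error above $2\tau_t$. Any other user is mispredicted only if its true embedding separates the true and fitted targets, or has inner product at most $2\tau_t$ in absolute value with the fitted target. Facts 1 and 2 bound the total error by $C\sqrt d\,\tau_t\le C\beta d^{h+3}$. ∎

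### B.3 Proofs for Section 4

The following proposition bounds the amplification over one hop.

**Proposition 3.** *Let $(y_b)$ be uniform at scale $m$, and let $x,x'$ be unit vectors. Suppose that all but $\eta m$ indices $b$ have a vector $y'_b$ with*

$$\|y_b-y'_b\|\le\epsilon,\qquad \operatorname{sgn}\langle x,y_b\rangle=\operatorname{sgn}\langle x',y'_b\rangle.$$

*Then, for every $p\in(0,1)$,*

$$\|x-x'\|\le\max\Big\{\frac{4\epsilon}{q(p)},\ \frac{4\pi(\eta+\xi)}p\Big\}.$$

**Proof.** Only exceptional indices can have $y_b$ in

$$K=\{y:\langle x,y\rangle>0,\ \langle x',y\rangle<-\epsilon\}.$$

Hence $\sigma(K)\le\eta+\xi$.

Suppose $\|x-x'\|>4\epsilon/q(p)$, and put $\theta=\angle(x,x')$. Choose polar coordinates $(R,\varphi)$ for the projection of $y$ onto a plane containing $x$ and $x'$, such that

$$\langle x',y\rangle=-R\sin\varphi,\qquad \langle x,y\rangle=R\sin(\theta-\varphi).$$

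For $\varphi\in[\theta/4,3\theta/4]$ we have $\sin(\theta-\varphi)>0$ and $\sin\varphi\ge\sin(\theta/4)\ge\|x-x'\|/4$. If also $R>q(p)$, then $y\in K$. Fact 1 gives $\sigma(K)\ge p\theta/(4\pi)$. The claim follows from $\|x-x'\|\le\theta$. ∎

**Proof of Theorem 4.** Work on the events of Fact 2 and Proposition 2, the latter applied to the ordinary items. The genuine profiles with their true embeddings satisfy conditions 1–3, so a solution exists. Take any solution, with predicted signs $r'$, and let $W$ be the set of genuine users in $T$. Then $|W|\ge(1-\beta)n$.

*Step 1: exceptional sets.* Let $\mathcal V_0$ be the set of ordinary items on which $r'$ is wrong for more than $\xi n$ users of $W$. For $j\ge0$, define:

- $\mathcal U_j$: the genuine users who rate more than $\xi D$ items of $\mathcal V_j$;
- $\mathcal V_{j+1}$: the ordinary items rated by more than $\xi D$ users of $\mathcal U_j$.

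Put $\kappa=\xi^{-3}/D\le\xi/2$. Proposition 2 gives $|\mathcal V_0|\le\kappa n$.

Let $\mathcal S$ be a set of at most $\xi n/2$ nodes on one side of the graph. A node with more than $\xi D$ neighbors in $\mathcal S$ exceeds the value $D|\mathcal S|/n$ by at least $\xi D/2$. By Fact 2(b), the number of such nodes is at most

$$\frac{CD\log n\,|\mathcal S|}{(\xi D)^2}\le\kappa|\mathcal S|.$$

Therefore $|\mathcal U_j|\le\kappa^{2j+2}n$. By (2),

$$|\mathcal U_0|\le\xi n,\qquad |\mathcal U_h|\le D_\star n^{-0.7\omega}\le\xi D_\star. \tag{3}$$

*Step 2: almost all users are recovered.* Fix $a\in W\setminus\mathcal U_0$, and let $N(a)$ be its set of ordinary items. For $b\in W$, count the items of $N(a)$ on which $a$ and $b$ disagree, and divide by $D$. Under $r$, the result is within $\xi$ of $\angle(u_a,u_b)/\pi$, by Fact 2. Under $r'$, it is within $\xi$ of $\angle(u'_a,u'_b)/\pi$, by condition 3.

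Since $r'_{ai}=r_{ai}$ on $N(a)$, the two results differ by at most

$$\frac1D\#\{i\in N(a):r_{bi}\ne r'_{bi}\}.$$

Summed over $b\in W$, this is at most $(\xi D\cdot n+2D\cdot\xi n)/D=3\xi n$. The cosine is $1$-Lipschitz, so

$$\sum_{b\in W}\big|\langle u_a,u_b\rangle-\langle u'_a,u'_b\rangle\big|\le5\pi\xi n. \tag{4}$$

Let $U,U'$ have rows $u_b,u'_b$ for $b\in W$, and let $G=UU^\top$ and $G'=U'U'^\top$. By (3) and (4), $\|G-G'\|_F^2\le C\xi n^2$. This difference has rank at most $2d$, so $\|G-G'\|_*\le C\sqrt{d\xi}\,n$. Moreover,

$$\min_{O\text{ orthogonal}}\|U-U'O\|_F^2=\operatorname{tr}G+\operatorname{tr}G'-2\|G^{1/2}G'^{1/2}\|_*\le\|G^{1/2}-G'^{1/2}\|_F^2\le\|G-G'\|_*.$$

The last step is the Powers–Størmer inequality for positive semidefinite matrices [19]. Apply the minimizing $O$ to all fitted embeddings. Then

$$\sum_{b\in W}\|u_b-u'_b\|\le C(d\xi)^{1/4}n.$$

Combining this with (4), every $a\in W\setminus\mathcal U_0$ satisfies

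$$\sum_{b\in W}|\langle u_a-u'_a,u_b\rangle|\le C(d\xi)^{1/4}n.$$

By Facts 1 and 2, for every unit vector $w$ at least $n/3$ users of $W$ have $|\langle w,u_b\rangle|>1/(2\sqrt d)$. Consequently,

$$\|u_a-u'_a\|\le C\sqrt d\,(d\xi)^{1/4}\le\beta/d\qquad(a\in W\setminus\mathcal U_0). \tag{5}$$

*Step 3: propagation to the target.* We prove the following by induction on $j\le h$:

> Every item $i$, including the target, with at most $\xi D_i$ raters in $\mathcal U_j$ satisfies $\|v_i-v'_i\|\le\epsilon_j:=C^{j+1}\beta\Lambda^j$.

By condition 2, all but $(\beta+\xi)D_i$ genuine raters of such an item lie in $W\setminus\mathcal U_j$. For $j=0$, use (5) and Proposition 3 with $\eta=\beta+\xi$ and $p=1/2$.

Let $j\ge1$ and $a\in W\setminus\mathcal U_j$. All but $\xi D$ ordinary items of $a$ lie outside $\mathcal V_j$, and so have error at most $\epsilon_{j-1}$. Proposition 3 with $\eta=\xi$ and $p=\sqrt\xi$ gives

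$$\|u_a-u'_a\|\le\max\Big\{\frac{4\epsilon_{j-1}}{q(\sqrt\xi)},\ 8\pi\sqrt\xi\Big\}\le C'\epsilon_{j-1}\sqrt{1+\frac d{\log n}}.$$

Now apply Proposition 3 to the item, with $\eta=\beta+\xi$ and $p=d^{-1/4}$. This gives

$$\|v_i-v'_i\|\le C''\max\{\Lambda\epsilon_{j-1},\ \beta d^{1/4}\}.$$

Since $d^{1/4}\le\Lambda$, the induction closes for $C\ge C''$. By (3), the statement applies to the target with $j=h$.

*Step 4: predictions.* At most $(\beta+\xi)n$ genuine users lie outside $W\setminus\mathcal U_0$. By (5), any other user is mispredicted only if

$$\operatorname{sgn}\langle u_a,v_\star\rangle\ne\operatorname{sgn}\langle u_a,v'_\star\rangle\quad\text{or}\quad|\langle u_a,v'_\star\rangle|\le\beta/d.$$

By Facts 1 and 2, such users form a fraction at most $\epsilon_h/2+\beta+2\xi$. Adding the failure probability $O(1/n)$ gives error at most $C\beta\Lambda^h$. This also completes the proof of Theorem 2. ∎

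**Proof of Theorem 5.** Take $\xi=c\beta^4/d^7$ for a small absolute constant $c$. By the VC and Chernoff inequalities, with probability at least $1-\beta$, the genuine users, the questionnaire items and the target's genuine raters are uniform at scales $n$, $m$ and $D_\star$ respectively. This requires only $m,D_\star\ge C(d+\log(1/\beta))/\xi^2$, which follows from the hypothesis.

Discard profiles with an incomplete questionnaire. Run the consistent estimator on the questionnaire and the target alone. Impose condition 2 only at the target, and condition 3 at scale $m$. The truth is again a solution.

Any two users of $W$ now have the same disagreement count on the questionnaire under $r$ and $r'$. So (4) holds for every $a\in W$, and (5) follows with $\mathcal U_0=\varnothing$ by our choice of $\xi$. The case $j=0$ of Step 3, followed by Step 4, gives error at most $C\beta$. All constants in these steps are absolute. ∎
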